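# Exchangeability, Sparsity, and Superpopulation Inference on Arbitrary Relationship Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exchangeable models are the standard nonparametric description of how actors interact, but they cannot generate sparse networks. D'Amour and Airoldi proposed attributing sparsity to an unobserved, unmodeled relationship graph, and showed that a parametric model with independent dyads can then be estimated from the nonzero outcomes. We show that a general exchangeable model can be estimated in the same setting. Suppose that actors have i.i.d. latent types and that related pairs interact with probability bounded away from zero. We give a polynomial-time estimator of the graphon governing the nonzero outcomes. It is consistent uniformly over all relationship graphs that have diverging average degree and are a fixed distance from bipartite. These graphs need not be connected, regular or expanding, and need not contain any short cycle. Neither condition can be dropped. When the interaction probability is constant, the minimax risk in cut distance over such graphs of average degree at least $d$ has order $(\log d)^{-1/2}$, the same as for a completely observed network of $d$ actors.

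## 1 Introduction

An investigator who compares social networks of different sizes needs a target of estimation that the networks share. D'Amour and Airoldi, in the paper cited below as [DA], show that a model with the wrong sparsity rate fails to supply one: its target moves with the sample. Their remedy is the class of conditionally independent relationship (CIR) processes. An unobserved graph $R$ records which pairs are able to interact, and it alone is responsible for sparsity. A zero-truncated likelihood then estimates the behavior of related pairs with no model for $R$.

This remedy requires a correct parametric model in which dyads are independent given observed covariates. It therefore excludes block models, latent space models and graphons, in which an actor's unobserved traits affect all of that actor's ties. The usual theory for these models, in turn, assumes a particular source of sparsity, most often the independent deletion of pairs at a common rate.

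This paper asks whether a nonparametric latent variable model can be learned when the source of sparsity is left unspecified. We show that it can, and identify the two obstructions.

### 1.1 A running example: inventors of two kinds

Following the application in [DA], let $Y_{ij}$ count the joint patents of inventors $i$ and $j$. Each inventor is a theorist or an experimentalist with equal probability, and this is not recorded. Acquainted pairs have Poisson counts with either a high or a low mean. Consider three explanations:

1. Pairs of the same kind have the high mean.
2. Pairs of different kinds have the high mean.
3. Each pair tosses a fair coin to choose its mean.

On a forest of relationships, the three explanations give the same distribution of outcomes. Thus the distribution of a dyad cannot separate them, and neither can the distribution of a small neighborhood if $R$ has large girth. The information is in the long cycles of a graph that is unobserved and may have any geometry. Our main result implies that a single procedure separates the three explanations on every $R$ that has large average degree and is far from bipartite.

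### 1.2 Contributions

Section 2 defines the processes and their target, and Section 3 defines the estimator. Section 4 contains the central step: a penalized fit to the observed ties is also accurate on typical *unrelated* pairs near a suitably chosen root actor. It therefore imputes a complete network on the actors near that root.

Section 5 deduces the main result, Theorem 2. The estimator converges to a graphon that depends on neither the actor set nor the relationship graph, with an explicit bound and no smoothness assumption. In Section 6, Theorem 3 gives the minimax rate in cut distance. Theorem 4 shows that bounded degree and bipartiteness each destroy identification, and describes what can still be estimated in the bipartite case.

### 1.3 Related work

Graphon estimation under uniform sparsification is well developed (Bickel and Chen, 2009; Klopp and Verzelen, 2019; Borgs et al., 2021; Abbe et al., 2023). The model closest to ours is that of Xu et al. (2014), which has latent types and labeled ties. It corresponds to an Erdős–Rényi relationship graph, and their consistency result assumes continuous kernels and at least logarithmic degree.

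Fixed observation patterns have been studied in matrix completion. There the aim is to recover a given matrix, under conditions such as a spectral gap (Heiman et al., 2014), a dense pattern (Chatterjee, 2020), or fully observed bicliques (Agarwal et al., 2026). Foygel et al. (2011) allow arbitrary sampling distributions, and measure error under the sampling distribution itself.

Pananjady et al. (2020) showed that random assignment of items to a fixed comparison graph gives rates that depend only on its degrees. That observation is a forerunner of ours. Their models are monotone, so items can be located by their average scores. In Section 1.1, every actor has the same expected score. We know of no earlier result that recovers a general graphon on an arbitrary sparse graph, even when that graph is observed.

Several tools are borrowed. The degree-weighted trace penalty is due to Salakhutdinov and Srebro (2010), and dual certificates for the trace norm are standard (Candès and Recht, 2009). Grothendieck's inequality was applied to sparse networks by Guédon and Vershynin (2016). Lemma 1 uses the rounding of Goemans and Williamson (1995), in the spirit of Trevisan (2012). The counterexamples in Theorem 4 adapt the parity construction of Cai et al. (1992), used for bounded degree by Roberson (2022), and the bipartite exception to the cancellation law of Lovász (1971).

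## 2 Framework and Preliminaries

### 2.1 Exchangeable CIR processes

Let $(\Omega,\pi)$ be a standard Borel probability space of types. Let $F(\cdot\mid x,y)=F(\cdot\mid y,x)$ be a measurable family of outcome distributions.

**Definition 1** (Exchangeable CIR Process)**.** The outcomes $(Y_{ij})$ on a finite actor set $V$ follow an exchangeable CIR process with simple relationship graph $R$ if:

(X1) The types $\xi_i$ are i.i.d. with law $\pi$, independently of $R$.

(X2) Given $R$ and the types, outcomes are independent. We have $Y_{ij}=0$ if $R_{ij}=0$, and $Y_{ij}\sim F(\cdot\mid\xi_i,\xi_j)$ otherwise.

(X3) The interaction probability $w(x,y)=F(Y\ne0\mid x,y)$ is at least some $w_0>0$.

By the Aldous–Hoover theorem, (X1) and (X2) describe a general dissociated exchangeable array seen through $R$. We condition on $R$ throughout. In particular, the actor set may be selected using the relationships, for example by choosing a cohesive region.

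The investigator observes only the graph $A_{ij}=\mathbf 1\{Y_{ij}\neq0\}$ and the outcomes on its edges. Fix a summary $g$ of the outcomes with values in $[0,1]$, and put
$$W(x,y)=\mathbb E[g(Y)\mid Y\ne0,x,y],\qquad \kappa(x)=\int w(x,y)\,\pi(dy),\qquad \tilde\pi(dx)\propto\kappa(x)\,\pi(dx).$$
We call $(W,\tilde\pi)$ the *truncated graphon*. The measure $\tilde\pi$ is the type distribution of a participant in a tie, given that the tie is observed. If $w$ is constant, then $\tilde\pi=\pi$.

If $R$ is observed, a zero on a related pair can be recoded as a nonzero symbol. This gives $w\equiv1$, so binary networks with a known risk set are included.

### 2.2 Relationship graphs

**Definition 2** (Admissible Relationship Graphs)**.** The class $\mathcal R(d,\gamma)$ consists of all finite graphs with average degree at least $d$ in which every bipartition of the vertices leaves at least a fraction $\gamma$ of the edges inside the parts.

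There is no relation between $d$ and $|V|$ other than $d<|V|$. Thus the density may vanish at any rate slower than $1/|V|$.

In proofs we delete the isolated vertices of $R$. Let it have $n$ vertices, $m$ edges and degrees $D_i$. Put
$$\rho_{ij}=\frac{R_{ij}}{2m},\qquad \mu_i=\frac{D_i}{2m},\qquad P_{ij}=\frac{R_{ij}}{D_i},\qquad \epsilon=d^{-1/2}.$$
Sums over $i,j$ run over ordered pairs. By the Cauchy–Schwarz inequality,
$$\frac1{2m}\sum_i\sqrt{D_i}\le\sqrt{\frac n{2m}}\le\epsilon. \tag{1}$$

### 2.3 Distances and conventions

For kernels $U,U'$ on probability spaces with measures $\lambda,\lambda'$, define
$$\delta_1\big((U,\lambda),(U',\lambda')\big)=\inf_\Lambda\iint|U(x,y)-U'(x',y')|\,\Lambda(dx,dx')\,\Lambda(dy,dy'),$$
where $\Lambda$ ranges over couplings of $\lambda$ and $\lambda'$. The cut distance $\delta_\square\le\delta_1$ is defined in the same way from the cut norm $\|U\|_\square=\sup_{S,S'}|\int_{S\times S'}U|$. Both satisfy the triangle inequality (Janson, 2013).

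We write $\lambda(f)=\int f\,d\lambda$. The norms of $L^2(\pi)$ and $L^2(\pi\otimes\pi)$ are $\|\cdot\|_\pi$ and $\|\cdot\|_2$, and $\|\cdot\|_*$ is the trace norm. Kernels act as integral operators with respect to $\pi$, including on Hilbert-valued functions. Constants $C$ depend only on $w_0$ and $\gamma$ unless stated otherwise. Our losses are bounded, so we may assume that $d$ exceeds such a constant.

We use Grothendieck's inequality in the following form. For any real matrix $M$, the supremum of $|\sum M_{ij}\langle a_i,b_j\rangle|$ over vectors of norm at most one is at most twice its supremum over scalars in $[-1,1]$.

## 3 A Truncated Estimator for Exchangeable Processes

### 3.1 Definition of the estimator

Let $\tau=d^{-1/32}$, and let $\ell$ be an odd positive integer. Write $D_i^A$ for the degree of $i$ in $A$, and $|A|$ for the number of edges.

**Step 1: fit the observed ties.** Over positive semidefinite matrices $\Gamma^+,\Gamma^-$ with $\Gamma^+_{ii}+\Gamma^-_{ii}\le1/\tau$, minimize
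$$L=\sum_{i,j}A_{ij}\Big\{\tfrac12T_{ij}^2-g(Y_{ij})T_{ij}+\tau(\Gamma^+_{ii}+\Gamma^-_{ii})\Big\},\qquad T=\Gamma^+-\Gamma^- . \tag{2}$$
Equivalently, $T_{ij}=\langle u_i,Ju_j\rangle$, where $J$ is diagonal with entries $\pm1$ and $\|u_i\|^2=\Gamma^+_{ii}+\Gamma^-_{ii}$. Denote a minimizer by $\hat T_{ij}=\langle\hat u_i,J\hat u_j\rangle$, and let $\hat W$ be $\hat T$ clipped to $[0,1]$.

**Step 2: choose a root.** Maximize $\sum_iy_i$ subject to $0\le y_i\le D^A_i/(2|A|)$ and
$$\sum_iy_if_i^2\le\frac1{2|A|}\sum_{i,j}A_{ij}(f_i+f_j)^2\qquad\text{for all }f\in\mathbb R^V. \tag{3}$$
Draw a root $o$ from the distribution $q\propto y$. If $A$ is empty or the maximum is zero, return any graphon.

**Step 3: read off a graphon.** Let $\nu$ be the law of the endpoint of an $\ell$-step simple random walk on $A$ started at $o$. Return $(\hat W,\nu)$.

Steps 1 and 2 are semidefinite programs. The proofs tolerate an additive error $\epsilon|A|$ in the first objective and a factor of two in the second, so the estimator runs in polynomial time.

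### 3.2 Properties of the root

Step 2 keeps the root away from nearly bipartite parts of the network.

**Lemma 1.** *If every bipartition leaves at least a fraction $\gamma_A$ of the edges of $A$ inside the parts, then the maximum in Step 2 is at least $\gamma_A^2/25$.*

The proof is in Appendix A.

Let $R\in\mathcal R(d,\gamma)$ with $\gamma>0$. Let $\mathcal E$ be the event that every bipartition leaves at least $w_0\gamma m/2$ edges of $A$ inside the parts. Given the types, a Chernoff bound and a union bound give
$$\mathbb P(\mathcal E^c)\le2^ne^{-w_0\gamma m/8}\le e^{-d}.$$
On $\mathcal E$ we have $|A|\ge w_0\gamma m/2$, and Lemma 1 applies with $\gamma_A=w_0\gamma/2$. Hence, for all Hilbert-valued $f$,
$$q_i\le C\frac{D_i^A}{2m},\qquad\quad \sum_iq_i\|f_i\|^2\le C\sum_{i,j}\rho_{ij}\|f_i+f_j\|^2. \tag{4}$$
The weights $D^A_i$ are invariant for the walk. Therefore, on $\mathcal E$ and conditionally on the data,
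$$\text{each step of the walk started from }q\text{ has law at most }C\rho. \tag{5}$$

### 3.3 The estimand of the penalized fit

The population version of (2) is
$$\Phi(T)=\tfrac12\iint w\,(T-W)^2\,d\pi\,d\pi+\tau\|\kappa^{1/2}T\kappa^{1/2}\|_* .$$
On symmetric kernels in $L^2(\pi\otimes\pi)$, this functional is strictly convex, coercive and weakly lower semicontinuous. Let $T^*$ be its minimizer, and define
$$S^*(x,y)=\sqrt{\kappa(x)\kappa(y)}\,T^*(x,y),\qquad Z(x,y)=\frac{w(x,y)\,(W-T^*)(x,y)}{\tau\sqrt{\kappa(x)\kappa(y)}} .$$
A *$K$-step kernel* is a symmetric $[0,1]$-valued kernel that is constant on products of cells of a partition of $\Omega$ into $K$ sets.

**Lemma 2.** *After deleting a null set from $\Omega$, the following hold.*

*(a) $S^*(x,y)=\langle v^*(x),J^*v^*(y)\rangle$ for a finite-dimensional function $v^*$ and a diagonal sign matrix $J^*$. Moreover, $Zv^*=J^*v^*$ and $\|v^*(x)\|^2\le\kappa(x)/(4\tau)$.*

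*(b) $\|Z\|_{\rm op}\le1$, $\ \sup|Z|\le C\tau^{-2}$, and $\sup_x\|Z(x,\cdot)\|_\pi\le C\tau^{-1}$.*

*(c) $\|T^*-W\|_2\le C(\|W-W_K\|_2+K^{1/4}\tau^{1/2})$ for every $K$-step kernel $W_K$.*

*Proof.* Perturbing $S^*$ by $\pm t\,f\otimes f$ and letting $t\downarrow0$ gives $|\langle f,Zf\rangle|\le\|f\|_\pi^2$. Thus $\|Z\|_{\rm op}\le1$. Rescaling $S^*$ by $1\pm t$ gives $\langle Z,S^*\rangle=\|S^*\|_*$.

Write the spectral decomposition as $S^*=\sum_k\sigma_k\phi_k\otimes\phi_k$ with $\sigma_k\neq0$. The last two facts force $Z\phi_k=\operatorname{sign}(\sigma_k)\phi_k$. Since $Z$ is Hilbert–Schmidt, the sum is finite. Take $v^*=(|\sigma_k|^{1/2}\phi_k)_k$ and $J^*=\operatorname{diag}(\operatorname{sign}\sigma_k)$. Then
$$\|v^*(x)\|^2=\int Z(x,y)S^*(x,y)\,\pi(dy)=\frac1\tau\int [w(W-T^*)T^*](x,y)\,\pi(dy)\le\frac{\kappa(x)}{4\tau}.$$
This proves (a). It also gives $|T^*|\le1/(4\tau)$, and hence the bound on $\sup|Z|$. The last integral is nonnegative, so $\int w(W-T^*)^2\,\pi(dy)\le\int wW^2\,\pi(dy)\le1$ for each $x$. This completes (b).

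For (c), use $\Phi(T^*)\le\Phi(W_K)$, $\kappa\le1$, and $\|W_K\|_*\le\sqrt K\,\|W_K\|_2\le\sqrt K$. □

## 4 Local Completion

We cannot expect $\hat T$ to be accurate on all pairs. If $R$ is disconnected, for instance, the fitted vectors in one component can be negated without changing (2). Instead, we attach to each actor $i$ a *chart* $G_i$, a function that predicts a neighbor's fitted vector from that neighbor's type. We show that typical charts reproduce all of $S^*$, and that nearby charts agree.

### 4.1 Two uniform laws

Let $\pi_i=\sum_jP_{ij}\delta_{\xi_j}$ be the empirical type distribution of the neighbors of $i$ in $R$. The first part of the next lemma says that neighborhoods are representative. The second says that a neighborhood average cannot overfit the type of the actor at its center.

**Lemma 3.** *(a) There are random variables $\eta_i\ge0$ with $\mathbb E\sum_i\mu_i\eta_i\le C\tau^{-2}\epsilon$ such that, for every Hilbert-valued $\alpha\in L^2(\pi)$,*
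$$\big|(\pi_i-\pi)(\|Z\alpha\|^2)\big|\le\eta_i\|\alpha\|_\pi^2 .$$

*(b) For vectors $a_j$ and functions $\alpha_j$ with values in the unit ball of a Euclidean space, put*
$$f_i^a=\sum_jP_{ij}Z(\cdot,\xi_j)\,a_j,\qquad f_i^\alpha=\sum_jP_{ij}Z\alpha_j .$$
*Then*
$$\mathbb E\sup\Big|\sum_i\mu_i(\delta_{\xi_i}-\pi)\big(\langle f_i^a,f_i'\rangle\big)\Big|\le C\tau^{-4}\epsilon,$$
*where the supremum is over all dimensions, all $a$, and all families $f'$ of either form.*

The proof is in Appendix B. It uses no property of $R$ except (1).

### 4.2 Charts

Define
$$v_i=\sqrt{\kappa(\xi_i)}\,\hat u_i,\qquad U_i=\sum_jP_{ij}Z(\cdot,\xi_j)\,v_j,\qquad G_i=ZU_i,$$
$$B_i(x,y)=\langle U_i(x),G_i(y)\rangle-S^*(x,y).$$
These objects are used only in the analysis. By Lemma 2(b),
$$\|Z\alpha\|_\infty\le C\tau^{-1}\|\alpha\|_\pi,\quad \|v_i\|\le\tau^{-1/2},\quad\|U_i\|_\pi\le C\tau^{-3/2},\quad\|U_i\|_\infty+\|G_i\|_\infty\le C\tau^{-5/2}. \tag{6}$$
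We abbreviate $T^*(\xi_i,\xi_j)$ to $T^*_{ij}$, and likewise for other kernels.

**Proposition 1.** *For every graph $R$ with average degree at least $d$,*
$$\mathbb E\sum_{i,j}\rho_{ij}(\hat T_{ij}-T^*_{ij})^2\le C\tau^{-4}\epsilon, \tag{7}$$
$$\mathbb E\sum_{i,j}\rho_{ij}\|v_j-G_i(\xi_j)\|^2\le C\tau^{-5}\epsilon, \tag{8}$$
$$\mathbb E\sum_{i,j}\rho_{ij}\|U_j-JG_i\|_\pi^2\le C\tau^{-7}\epsilon, \tag{9}$$
$$\mathbb E\sum_i\mu_i\|B_i\|_2^2\le C\tau^{-8}\epsilon. \tag{10}$$

*Proof.* **The basic inequality.** Define
$$L_0=\sum_{i,j}\rho_{ij}w_{ij}\big(\tfrac12T_{ij}^2-W_{ij}T_{ij}\big)+\tau\sum_i\mu_i\kappa(\xi_i)\|u_i\|^2 .$$
On the edges of $R$, let $N_{ij}$ be either $A_{ij}-w_{ij}$ or $A_{ij}g(Y_{ij})-w_{ij}W_{ij}$. Given the types, these variables are independent, centered and bounded by one. Hoeffding's inequality over the $4^n$ pairs of sign vectors gives
$$\mathbb E\max_{a,b\in\{\pm1\}^n}\Big|\sum_{i,j}\rho_{ij}N_{ij}a_ib_j\Big|\le C\sqrt{n/m}\le C\epsilon .$$
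Apply Grothendieck's inequality to $T_{ij}=\langle u_i,Ju_j\rangle$ and to $T_{ij}^2=\langle u_i\otimes u_i,Ju_j\otimes Ju_j\rangle$. For the penalty, use (1) and the fact that $D_i^A$ is binomial with parameters $D_i$ and $\kappa(\xi_i)$ given $\xi_i$. We obtain
$$\mathbb E\sup|L/(2m)-L_0|\le C\tau^{-2}\epsilon,$$
where the supremum is over the feasible set.

By the definition of $Z$, up to a term that does not involve $u$ or $J$,
$$L_0=\tfrac12\sum_{i,j}\rho_{ij}w_{ij}(T_{ij}-T^*_{ij})^2+\tau Q,\qquad Q=\sum_i\mu_i\|v_i\|^2-\sum_{i,j}\rho_{ij}Z_{ij}\langle v_i,Jv_j\rangle,$$
where $v_i=\sqrt{\kappa(\xi_i)}\,u_i$. The choice $v_i=v^*(\xi_i)$, $J=J^*$ is feasible by Lemma 2(a). It has $T_{ij}=T_{ij}^*$ and $\mathbb EQ=\|S^*\|_*-\langle Z,S^*\rangle=0$. Consequently the minimizer satisfies
$$\mathbb E\Big[\tfrac{w_0}2\sum_{i,j}\rho_{ij}(\hat T_{ij}-T^*_{ij})^2+\tau Q\Big]\le C\tau^{-2}\epsilon. \tag{11}$$

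**Proof of (7) and (8).** Put
$$E_1=\sum_i\mu_i\|v_i-JU_i(\xi_i)\|^2,\qquad E_2=\sum_{i,j}\rho_{ij}\|v_j-G_i(\xi_j)\|^2 .$$
The definitions give
$$Q=\sum_i\mu_i\big(\|v_i\|^2-\langle v_i,JU_i(\xi_i)\rangle\big),\qquad \sum_jP_{ij}\langle v_j,G_i(\xi_j)\rangle=\|U_i\|_\pi^2 .$$
Expanding the squares therefore yields the identity
$$E_1+E_2=2Q+\sum_i\mu_i(\delta_{\xi_i}-\pi)(\|U_i\|^2)+\sum_i\mu_i\big\{\pi_i(\|G_i\|^2)-\|U_i\|^2_\pi\big\}.$$
The first sum has expectation at most $C\tau^{-5}\epsilon$ by Lemma 3(b). Since $\|G_i\|_\pi\le\|U_i\|_\pi$, so does the second, by Lemma 3(a) and (6). Substituting in (11) proves (7) and $\mathbb E(E_1+E_2)\le C\tau^{-5}\epsilon$, which includes (8).

**Proof of (9).** We have
$$\sum_{i,j}\rho_{ij}\|U_j(\xi_j)-JG_i(\xi_j)\|^2\le2E_1+2E_2 .$$
The left side minus $\sum_{i,j}\rho_{ij}\|U_j-JG_i\|_\pi^2$ equals
$$\sum_j\mu_j(\delta_{\xi_j}-\pi)\Big(\|U_j\|^2-2\Big\langle U_j,\sum_iP_{ji}Z(JU_i)\Big\rangle\Big)+\sum_i\mu_i(\pi_i-\pi)(\|G_i\|^2).$$
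By Lemma 3 and (6), its expected absolute value is at most $C\tau^{-7}\epsilon$.

**Proof of (10).** Let $\psi_i(y)=\langle v_i,JG_i(y)\rangle-S^*(\xi_i,y)$. Then
$$\psi_i(\xi_j)=\langle Jv_i,G_i(\xi_j)-v_j\rangle+\sqrt{\kappa(\xi_i)\kappa(\xi_j)}\,(\hat T_{ij}-T^*_{ij}),$$
so $\mathbb E\sum_i\mu_i\pi_i(\psi_i^2)\le C\tau^{-6}\epsilon$ by (7) and (8). Also $\psi_i=Z\alpha$, where $\alpha=\langle Jv_i,U_i\rangle-\langle v^*(\xi_i),v^*\rangle$ has $\|\alpha\|_\pi\le C\tau^{-2}$. Lemma 3(a) gives
$$\mathbb E\sum_i\mu_i\|\psi_i\|_\pi^2\le C\tau^{-6}\epsilon .$$

This controls one row of $S^*$ for each actor. We now collect these rows in the chart of a common neighbor $j$, using
$$B_j(\cdot,\xi_i)=\psi_i+\langle v_i,U_j-JG_i\rangle+\langle G_j(\xi_i)-v_i,U_j\rangle .$$
By (6), (8), (9) and the symmetry of $\rho$,
$$\mathbb E\sum_{i,j}\rho_{ij}\|B_j(\cdot,\xi_i)\|_\pi^2\le C\tau^{-8}\epsilon .$$
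The $L^2(\pi)$-valued function $x\mapsto B_j(\cdot,x)$ equals $Z\alpha$, where $\alpha(x)=\langle U_j(\cdot),U_j(x)\rangle-\langle v^*(\cdot),v^*(x)\rangle$ has $\|\alpha\|_\pi\le C\tau^{-3}$. Lemma 3(a) replaces the average over $\xi_i$ by an integral against $\pi$, and proves (10). □

### 4.3 Accuracy on unrelated pairs

**Theorem 1** (Local Completion)**.** *Let $\gamma>0$, $R\in\mathcal R(d,\gamma)$, and let $\ell$ be odd. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i,j}\nu(i)\nu(j)\,|\hat T_{ij}-T^*_{ij}|\Big]\le C\ell\,\tau^{-7}\epsilon^{1/2}=C\ell\tau .$$

*Proof.* All expectations are restricted to $\mathcal E$ and include the root and the walks. Let $o=s_0,s_1,\dots,s_\ell$ be a walk. Compare both $U_{s_{k-1}}$ and $U_{s_{k+1}}$ with $JG_{s_k}$. By (5) and (9),
$$\big(\mathbb E\|U_{s_{k+1}}-U_{s_{k-1}}\|^2_\pi\big)^{1/2}\le C\tau^{-7/2}\epsilon^{1/2}. \tag{12}$$
Since $\ell-1$ is even, these bounds connect $U_{s_{\ell-1}}$ to $U_o$. Apply $Z$, and use (6), together with (8) on the last step. This gives
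$$\mathbb E\|v_{s_\ell}-G_o(\xi_{s_\ell})\|\le C\ell\,\tau^{-9/2}\epsilon^{1/2}. \tag{13}$$
Hence, if $i$ and $j$ are the endpoints of two independent walks from $o$,
$$\mathbb E\big|\langle v_i,Jv_j\rangle-\langle G_o(\xi_i),JG_o(\xi_j)\rangle\big|\le C\ell\,\tau^{-7}\epsilon^{1/2}. \tag{14}$$

Lemma 2(a) implies $ZS^*Z=S^*$. Applying $Z$ in both variables to the definition of $B_o$ gives, for all $x,y$,
$$\big|\langle G_o(x),(ZG_o)(y)\rangle-S^*(x,y)\big|\le C\tau^{-2}\|B_o\|_2. \tag{15}$$

It remains to replace $ZG_o$ by $JG_o$. Put $h_i=JU_i-G_i$, so that $Zh_i=JG_i-ZG_i$. The function $h$ nearly changes sign along edges, because
$$h_i+h_j=J(U_i-JG_j)+J(U_j-JG_i).$$
By (4) and (9), $\mathbb E\|h_o\|_\pi^2\le C\tau^{-7}\epsilon$. Combining (6) and (15),
$$\sup_{x,y}\big|\langle G_o(x),JG_o(y)\rangle-S^*(x,y)\big|\le C\tau^{-2}\|B_o\|_2+C\tau^{-7/2}\|h_o\|_\pi .$$
By (4) and (10), the right side has expectation at most $C\tau^{-7}\epsilon^{1/2}$. Add (14) and divide by $\sqrt{\kappa(\xi_i)\kappa(\xi_j)}\ge w_0$. □

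## 5 Main Result: Fixed Target Theorem

We need one more fact: the actors reached by the walk have the right distribution of types. Let $\lambda=\sum_i\nu(i)\delta_{\xi_i}$.

**Lemma 4.** *For every $\ell\ge1$ and every fixed Hilbert-valued function $f$ on $\Omega$ with $\|f\|_\infty\le1$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\lambda(f)-\tilde\pi(f)\|\big]\le C\ell\epsilon+2(1-w_0)^\ell .$$

*Proof.* The Markov kernel $M(x,dy)=w(x,y)\pi(dy)/\kappa(x)$ has stationary law $\tilde\pi$ and dominates $w_0\pi$. Hence $\|M^\ell f-\tilde\pi(f)\|_\infty\le2(1-w_0)^\ell$.

Given $\xi_i$ and the $i$th row of $A$, the types of the neighbors of $i$ in $A$ are i.i.d. from $M(\xi_i,\cdot)$. Let $P^A$ be the transition matrix of the walk. By (1),
$$\mathbb E\sum_i\frac{D_i^A}{2m}\Big\|\sum_jP^A_{ij}f(\xi_j)-Mf(\xi_i)\Big\|\le\epsilon .$$
The matrix $P^A$ is a contraction for this weighted $L^1$ norm. Apply the bound to $f,Mf,\dots,M^{\ell-1}f$, telescope, and use (4). □

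Define
$$r_d(W)=\inf_{K\ge1}\ \inf_{W_K}\Big\{\|W-W_K\|_2+K^{1/4}d^{-1/64}\Big\},$$
where $W_K$ ranges over $K$-step kernels. For every measurable $W$, we have $r_d(W)\to0$ as $d\to\infty$. The decay is polynomial for block models and for Hölder kernels on $[0,1]^2$.

**Theorem 2** (Fixed Target Theorem)**.** *Assume (X1)–(X3), and let $\gamma>0$.*

*(a) Let $\ell$ be the smallest odd integer exceeding $(\log d)^2$. Then*
$$\sup_{R\in\mathcal R(d,\gamma)}\mathbb E\,\delta_1\big((\hat W,\nu),(W,\tilde\pi)\big)\le C\,r_d(W).$$

*(b) Suppose also that $w=\omega(W)$ for a known Lipschitz function $\omega:[0,1]\to[w_0,1]$. Let $\nu'(j)\propto A_{oj}/\omega(\hat W_{oj})$. Then*
$$\sup_{R\in\mathcal R(d,\gamma)}\mathbb E\,\delta_1\big((\hat W,\nu'),(W,\pi)\big)\le C\,r_d(W),$$
*where $C$ also depends on the Lipschitz constant.*

The assumption in (b) is the counterpart of the identification condition (T3) of [DA]. Part (a) requires no relation between zero and nonzero outcomes.

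*Proof.* Fix $W_K$, and put $r=\|W-W_K\|_2+K^{1/4}\tau^{1/2}$. The loss is at most one, so we may assume $K\le\tau^{-2}$ and restrict all expectations to $\mathcal E$. By Lemma 2(c), $\|T^*-W_K\|_2\le Cr$.

(a) Let $I$ range over the cells of $W_K$. Couple $\lambda$ and $\tilde\pi$ so that their cells agree as often as possible. The loss is then at most
$$\sum_{i,j}\nu(i)\nu(j)|\hat T_{ij}-T^*_{ij}|+\|T^*-W_K\|_{L^1(\lambda\otimes\lambda)}+\sum_I|\lambda(I)-\tilde\pi(I)|+\|W_K-W\|_{L^1(\tilde\pi\otimes\tilde\pi)}. \tag{16}$$
The first term has mean at most $C\ell\tau\le Cr$ by Theorem 1. The last is at most $Cr$, because $\tilde\pi\le\pi/w_0$. For our choice of $\ell$, the bound in Lemma 4 is at most $Cd^{-1/3}$. The third term therefore has mean at most $CKd^{-1/3}\le Cr$.

For the second term, Lemma 2(a) gives a factorization $(T^*-W_K)(x,y)=\langle p(x),p'(y)\rangle$ with $\|p\|_\infty^2\le\tau^{-1}+1$ and $\|p'\|_\infty^2\le\tau^{-1}+K$. Thus
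$$\|T^*-W_K\|^2_{L^2(\lambda\otimes\lambda)}=\big\langle\lambda(p\otimes p),\lambda(p'\otimes p')\big\rangle .$$
By Lemma 4, its mean is at most $\|T^*-W_K\|^2_{L^2(\tilde\pi\otimes\tilde\pi)}+C\tau^{-3}d^{-1/3}\le Cr^2$. Taking the infimum over $W_K$ proves (a).

(b) Use (16) with $\nu'$, its type distribution $\lambda'$, and $\pi$ in place of $\nu$, $\lambda$ and $\tilde\pi$. Let $\nu$ now be the one-step law. Since $\nu'\le\nu/w_0$, Theorem 1 bounds the first term. The last term is at most $r$.

For each actor $i$, given $\xi_i$ and the $i$th row of $A$, the types of its observed neighbors are i.i.d. with density at most $1/w_0$. By (4), the second term has mean at most
$$C\|T^*-W_K\|_2+C\tau^{-1}\epsilon^2\le Cr,$$
where $C\tau^{-1}\epsilon^2$ accounts for the diagonal.

For the third term, put $f_I=\mathbf 1_I-\pi(I)$, so that $\sum_I|f_I|\le2$. The normalizing constant of $\nu'$ is at least $D_o^A$. By (4) and the Lipschitz condition, the average of the third term over the root is at most
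$$\frac C{2m}\sum_i\sum_I\Big|\sum_j\frac{A_{ij}}{w_{ij}}f_I(\xi_j)\Big|+C\sum_{i,j}\rho_{ij}|\hat T_{ij}-W_{ij}| .$$
Given $\xi_i$, each innermost sum in the first expression consists of $D_i$ independent, bounded, centered terms. That expression has mean at most $CK\epsilon$ by (1). The second has mean at most $C(\tau^{-2}\epsilon^{1/2}+\|T^*-W\|_2)$ by (7). Both are at most $Cr$. □

**Remark 1.** *The investigator need not know $d$. Round the observed average degree down to a power of two. Except with probability $e^{-w_0m/8}$, the result lies between $w_0/4$ times the average degree of $R$ and that average degree. It thus takes boundedly many values, and summing the risk bounds over them changes only $C$.*

The theorem also gives misspecified models a target that does not move. For a fixed $k$, let $\mathbb Q_k$ be the law of the binary graph on $k$ vertices generated by $(W,\tilde\pi)$. Let $\hat{\mathbb Q}_k$ be the corresponding law for the estimate in Theorem 2(a).

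**Corollary 1** (Fixed Target under Misspecification)**.** *Let $\{\mathbb P_\theta\}$ be any model for graphs on $k$ vertices with a compact metric parameter space and a finite, continuous log-likelihood. Suppose that $\mathbb Q_k(\log\mathbb P_\theta)$ has a unique maximizer $\bar\theta$. Then every maximizer of $\hat{\mathbb Q}_k(\log\mathbb P_\theta)$ converges to $\bar\theta$ in probability as $d\to\infty$, uniformly over $\mathcal R(d,\gamma)$.*

*Proof.* The total variation distance between $\hat{\mathbb Q}_k$ and $\mathbb Q_k$ is at most $\binom k2$ times the $\delta_1$ distance between their graphons. The objectives therefore converge uniformly in $\theta$. Compactness and uniqueness give convergence of the maximizers. □

### 5.1 Example: Poisson counts with latent rates

Suppose that related pairs have Poisson counts with mean $\Lambda(\xi_i,\xi_j)$, where $\Lambda$ is any symmetric measurable function with values in a known interval $[\Lambda_0,\Lambda_1]\subset(0,\infty)$. Take $g(y)=\mathbf 1\{y\ge2\}$. Then
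$$w=1-e^{-\Lambda},\qquad W=1-\frac{\Lambda}{e^\Lambda-1}.$$
The second expression has positive derivative in $\Lambda$, so $\Lambda$ and $w$ are Lipschitz functions of $W$. Theorem 2(b) therefore recovers $(\Lambda,\pi)$. Knowing which pairs collaborated, and which did so repeatedly, is enough to estimate the whole latent model. This covers the first two explanations in Section 1.1. Under the third, $W$ is constant, so part (a) distinguishes all three.

## 6 Efficiency and Breakdown

### 6.1 The minimax rate

When $w$ is constant, the convergence is also uniform over graphons. Take $\ell=1$, and let $N$ be the set of observed neighbors of the root, weighted uniformly. Let $\hat W^\square$ be a symmetric $[0,1]$-valued matrix on $N$ that minimizes the cut norm distance to $\hat T$, up to an absolute factor. It can be computed by minimizing the semidefinite relaxation of that norm (Alon and Naor, 2006).

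For a simple graph $H$ with $v(H)$ vertices, write $t(H,W)=\mathbb E\prod_{ij\in H}W(\xi_i,\xi_j)$.

**Theorem 3** (Minimax Rate)**.** *Fix $0<\gamma<1/2$. For all large $d$,*
$$\frac c{\sqrt{\log d}}\ \le\ \inf_{\check W}\ \sup_{\pi,F}\ \sup_{R\in\mathcal R(d,\gamma)}\mathbb E\,\delta_\square\big(\check W,(W,\pi)\big)\ \le\ \frac C{\sqrt{\log d}} .$$
*Here $c>0$ is absolute, the infimum is over all estimators, and $(\pi,F)$ ranges over all models with constant $w\ge w_0$ and $[0,1]$-valued summaries. The estimator $\hat W^\square$ attains the upper bound. Uniformly over the same class, it also satisfies*
$$\mathbb E\,|t(H,\hat W^\square)-t(H,W)|\le C\,v(H)^2d^{-1/32}\qquad\text{for every }H .$$

*Proof.* For a bounded kernel $U$, let $U[k]$ be its matrix at $k$ independent types. The sampling lemmas (Lovász, 2012, Lemmas 10.6 and 10.16) imply
$$\mathbb E\|U[k]\|_\square\le\|U\|_\square+C\|U\|_\infty k^{-1/4},\qquad\mathbb E\,\delta_\square(W[k],W)\le\frac C{\sqrt{\log(k+1)}} . \tag{17}$$

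Since $w$ is constant, $A$ is independent of the types. The law $q$ depends only on $A$. Given $A$ and $o$, the types in $N$ are therefore i.i.d. from $\pi$. Let $k=|N|$, and let $W[N]$ be the matrix of $W$ at these types. Restrict expectations to $\mathcal E$ as before. By (4), $\mathbb E(1/k)\le C/d$.

We also have $W-T^*=\tau Z$. This kernel has cut norm at most $\tau$ and supremum at most $C/\tau$. Theorem 1 and (17) give
$$\mathbb E\|\hat W^\square-W[N]\|_\square\le C\,\mathbb E\|\hat T|_{N\times N}-W[N]\|_\square\le C(\tau+\tau^{-1}d^{-1/4})\le C\tau .$$
The upper bound follows from the second part of (17), since $k<\sqrt d$ has probability at most $C/\sqrt d$.

The counting lemma (Lovász, 2012, Lemma 10.23) states that $|t(H,U)-t(H,U')|\le|E(H)|\,\|U-U'\|_\square$ for $[0,1]$-valued kernels. The statistic $t(H,W[k])$ has bias and variance at most $Cv(H)^2/k$. These facts give the bound for $t(H,\cdot)$.

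For the lower bound, take $w\equiv1$, Bernoulli summaries, and $R$ complete on $n=\lceil d\rceil+1$ vertices. This graph belongs to $\mathcal R(d,\gamma)$ for large $d$, and the data form an ordinary $W$-random graph. Klopp and Verzelen (2019, Theorem 2, with $\rho_n=1$ and $k=n$) show that every estimator based on such a graph has worst-case expected cut distance at least $c/\sqrt{\log n}$. □

Thus, up to a constant, no admissible relationship graph has larger worst-case risk than a clique of the same degree.

### 6.2 Breakdown of identification

Let $\delta_1^{\rm bi}$ be defined like $\delta_1$, but with separate measures and separate couplings for rows and columns. It compares kernels as models of two-mode networks.

**Theorem 4** (The Two Obstructions)**.**

*(a) For every $\Delta\ge1$, there are two block models with $w\equiv1$, at positive cut distance, whose outcomes have the same law on every $R$ of maximum degree at most $\Delta$.*

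*(b) There are two such models whose outcomes have the same law on every bipartite $R$.*

*(c) Under (X1)–(X3), there is a polynomial-time estimator whose expected $\delta_1^{\rm bi}$ distance from $(W,\tilde\pi)$ is at most $C\,r_d(W)$ on every graph $R$ of average degree at least $d$. Here $C$ depends only on $w_0$.*

*Proof.* In (a) and (b), let a related pair reveal the value of a kernel $M\in\{\pm1\}$, and take $W=(1+M)/2$. It suffices to find a graph $H$ for which $t(H,M)$ differs between the models, since this quantity is continuous in cut distance.

(a) Let $s=\Delta+1$. A type is a pair $(\sigma,a)\in\{\pm1\}^s\times\{1,\dots,s\}$, and
$$M\big((\sigma,a),(\sigma',a')\big)=\sigma_{a'}\sigma'_a .$$
Under the first model, types are uniform. Under the second, they are uniform subject to $\prod_b\sigma_b=1$.

Condition on all the indices $a$. The outcomes involve at most $s-1$ coordinates of each actor's $\sigma$. Those coordinates are independent and uniform under both models, so the laws agree.

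Now take $H=K_{s,s}$. Under the first model, $t(H,M)$ is the probability that all index multiplicities are even on each side. Under the second, it is the probability that, on each side, the multiplicities are all even or all odd. The latter is larger, because the $s$ indices on a side can be distinct.

(b) Let types be uniform on $\{\pm1\}$, and compare $M(x,y)=xy$ with $M(x,y)=-xy$. Negating the types on one side of $R$ carries one model to the other. The triangle densities are $1$ and $-1$.

(c) Replace Step 2 by $q_i\propto D_i^A$, and let $\mathcal E=\{|A|\ge w_0m/2\}$. Then $\mathbb P(\mathcal E^c)\le e^{-d}$, and (5) and the first inequality in (4) still hold. Weight the rows of $\hat W$ by the $\ell$-step law and the columns by the $(\ell+1)$-step law, with $\ell$ as in Theorem 2(a).

A row endpoint $i$ satisfies (13). For a column endpoint $j=s_{\ell+1}$, use (12) to compare $U_{s_\ell}$ with $U_{s_1}$, and (9) to compare $U_{s_1}$ with $JG_o$. Together with (6) and (8), this gives
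$$\mathbb E\|Jv_j-(ZG_o)(\xi_j)\|\le C\ell\,\tau^{-9/2}\epsilon^{1/2}.$$
Now (10) and (15) give $\mathbb E|\hat T_{ij}-T^*_{ij}|\le C\ell\tau$ on $\mathcal E$, with no need to bound $h_o$. Lemma 4 applies to both walk lengths. The proof of Theorem 2(a) then applies with one coupling for rows and another for columns. □

## 7 Discussion

The separation proposed in [DA], between who can interact and how related actors behave, needs neither a parametric model nor independent dyads. The latent structure of the nonzero outcomes can be estimated with no model for sparsity, and the risk bound depends on the relationship graph only through its average degree and its distance from bipartiteness.

Three limits of the result should be kept in view. First, the invariance is asymptotic and uniform over $R$, whereas Criterion 1 of [DA] asks for an exact identity on every actor set. Theorem 4(a) shows that samples of bounded size cannot identify a general graphon.

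Second, types are independent of $R$. A tendency for similar types to meet can be absorbed into $w$, as long as (X2) and (X3) hold. Unrestricted dependence cannot be allowed, since $R$ could then exclude some pairs of types altogether. Binary outcomes with unobserved $R$ also remain uninformative, as in [DA], because $W$ is then constant.

Third, the exponents $1/32$ and $1/64$ are not optimized. We leave open the optimal rates for subgraph densities and for block models on arbitrary relationship graphs.

## References

[DA] D'Amour, A. and E. Airoldi. Misspecification, sparsity, and superpopulation inference for sparse social networks. Manuscript.

Abbe, E., S. Li, and A. Sly (2023). Learning sparse graphons and the generalized Kesten–Stigum threshold. *Annals of Statistics*. arXiv:2006.07695.

Agarwal, A., M. Dahleh, D. Shah, and D. Shen (2026). Synthetic nearest neighbors: Extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586.

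Alon, N. and A. Naor (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing 35*.

Bickel, P. J. and A. Chen (2009). A nonparametric view of network models and Newman–Girvan and other modularities. *PNAS 106*.

Borgs, C., J. T. Chayes, H. Cohn, and S. Ganguly (2021). Consistent nonparametric estimation for heavy-tailed sparse graphs. *Annals of Statistics*. arXiv:1508.06675.

Cai, J.-Y., M. Fürer, and N. Immerman (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica 12*.

Candès, E. J. and B. Recht (2009). Exact matrix completion via convex optimization. *Foundations of Computational Mathematics 9*.

Chatterjee, S. (2020). A deterministic theory of low rank matrix completion. *IEEE Transactions on Information Theory 66*.

Foygel, R., R. Salakhutdinov, O. Shamir, and N. Srebro (2011). Learning with the weighted trace-norm under arbitrary sampling distributions. *NIPS*.

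Goemans, M. X. and D. P. Williamson (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM 42*.

Guédon, O. and R. Vershynin (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields 165*.

Heiman, E., G. Schechtman, and A. Shraibman (2014). Deterministic algorithms for matrix completion. *Random Structures & Algorithms 45*.

Janson, S. (2013). *Graphons, Cut Norm and Distance, Couplings and Rearrangements*. NYJM Monographs 4.

Klopp, O. and N. Verzelen (2019). Optimal graphon estimation in cut distance. *Probability Theory and Related Fields*. arXiv:1703.05101.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Lovász, L. (1971). On the cancellation law among finite relational structures. *Periodica Mathematica Hungarica 1*.

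Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

Pananjady, A., C. Mao, V. Muthukumar, M. J. Wainwright, and T. A. Courtade (2020). Worst-case versus average-case design for estimation from partial pairwise comparisons. *Annals of Statistics*. arXiv:1707.06217.

Roberson, D. E. (2022). Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

Salakhutdinov, R. and N. Srebro (2010). Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. *NIPS*.

Trevisan, L. (2012). Max cut and the smallest eigenvalue. *SIAM Journal on Computing 41*.

Xu, J., L. Massoulié, and M. Lelarge (2014). Edge label inference in generalized stochastic block models: From spectral theory to impossibility results. *COLT*. arXiv:1406.6897.

## A Proof of Lemma 1

Write $\rho^A_{ij}=A_{ij}/(2|A|)$ and $\mu_i^A=D_i^A/(2|A|)$. Introduce a positive semidefinite multiplier for (3), and represent it as the Gram matrix of vectors $f_i$. Since $y$ ranges over a compact box, the minimax theorem shows that the maximum in Step 2 equals
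$$\inf_{(f_i)}\Big\{\sum_{i,j}\rho^A_{ij}\|f_i+f_j\|^2+\sum_i\mu_i^A(1-\|f_i\|^2)_+\Big\}.$$
This infimum is at most one. Consider any vectors for which the expression has value $b\le1$.

The vertices with $\|f_i\|^2<1/2$ have $\mu^A$-mass at most $2b$, so they meet at most a fraction $4b$ of the edges. For any other edge, the unit vectors $\bar f_i=f_i/\|f_i\|$ satisfy
$$\|\bar f_i+\bar f_j\|\le\sqrt2\,\|f_i+f_j\|,$$
because projection onto the ball of radius $1/\sqrt2$ is a contraction.

A uniformly random hyperplane through the origin leaves such an edge uncut with probability proportional to the angle between $\bar f_i$ and $-\bar f_j$. This probability is at most $\|\bar f_i+\bar f_j\|/2$. By the Cauchy–Schwarz inequality,
$$\gamma_A\le4b+\sqrt{b/2}\le5\sqrt b. \qquad\square$$

## B Proof of Lemma 3

(a) Define
$$M_i=\int Z(y,\cdot)\otimes Z(y,\cdot)\,(\pi_i-\pi)(dy),\qquad\eta_i=\|M_i\|_2 .$$
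Then
$$(\pi_i-\pi)(\|Z\alpha\|^2)=\iint M_i(x,x')\langle\alpha(x),\alpha(x')\rangle\,\pi(dx)\,\pi(dx'),$$
which is at most $\eta_i\|\alpha\|_\pi^2$ in absolute value. The kernel $M_i$ is a centered average of $D_i$ i.i.d. elements of $L^2(\pi\otimes\pi)$, each of norm at most $C\tau^{-2}$. Hence $\mathbb E\eta_i\le C\tau^{-2}D_i^{-1/2}$, and (1) completes the proof.

(b) Let $\beta=\sup|Z|$. For fixed types, the expression is a bilinear form in $a$ and the coefficients of $f'$, which enter through their inner products. By Grothendieck's inequality it suffices to consider scalar coefficients in $[-1,1]$. For the second form of $f'$, this reduction follows by approximating the $\alpha_j$ with simple functions.

In the scalar case, expand the expression as
$$X=\sum_{i,j,k}\mu_iP_{ij}P_{ik}\,x_{ijk},\qquad|x_{ijk}|\le2\beta^2 .$$
Only terms with $i\notin\{j,k\}$ occur. The terms with $j=k$ total at most $2\beta^2\sum_i\mu_i/D_i\le2\beta^2\epsilon^2$ in absolute value.

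Let $S$ be a uniformly random subset of $V$, and let $X_S$ be the sum restricted to $i\in S$ and $j,k\notin S$. A term is retained with probability $1/8$ if $j\ne k$, and with probability $1/4$ if $j=k$. Thus
$$\sup|X|\le8\,\mathbb E_S\sup|X_S|+2\beta^2\epsilon^2 .$$

Fix $S$ and the types outside $S$. Then
$$X_S=\sum_{i\in S}\mu_i(\delta_{\xi_i}-\pi)(f_if_i'),$$
where $f_i$ and $f_i'$ now sum only over neighbors outside $S$. These functions are bounded by $\beta$, and they range over classes that do not depend on $(\xi_i)_{i\in S}$. Symmetrization with independent signs $\varsigma_i$ gives
$$\mathbb E\sup|X_S|\le2\,\mathbb E\sup\Big|\sum_{i\in S}\varsigma_i\mu_if_i(\xi_i)f_i'(\xi_i)\Big| .$$

The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$\mathbb E\sup_t\Big|\sum_i\varsigma_i\varphi_i(t_i)\Big|\le2b\;\mathbb E\sup_t\Big|\sum_i\varsigma_it_i\Big|$$
for $b$-Lipschitz functions $\varphi_i$ vanishing at zero. Write $ff'=\{(f+f')^2-(f-f')^2\}/4$. Apply the principle with $t_i=\mu_i(f_i\pm f_i')(\xi_i)$ and $\varphi_i(t)=t^2/\mu_i$, which is $4\beta$-Lipschitz on the relevant range. We obtain
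$$\mathbb E\sup|X_S|\le C\beta\Big(\mathbb E\sup\Big|\sum_{i\in S}\varsigma_i\mu_if_i(\xi_i)\Big|+\mathbb E\sup\Big|\sum_{i\in S}\varsigma_i\mu_if'_i(\xi_i)\Big|\Big).$$

For a family of the first form, exchanging the sums and using (1) gives
$$\mathbb E\sup_a\Big|\sum_{i\in S}\varsigma_i\mu_if_i(\xi_i)\Big|=\sum_{j\notin S}\mathbb E\Big|\sum_{i\in S}\varsigma_i\rho_{ij}Z(\xi_i,\xi_j)\Big|\le\frac\beta{2m}\sum_j\sqrt{D_j}\le\beta\epsilon .$$
For a family of the second form, replace $\xi_j$ by $y$ and integrate against $\pi(dy)$, which gives the same bound. Therefore $\mathbb E\sup|X|\le C\beta^2\epsilon\le C\tau^{-4}\epsilon$. □
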